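\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\SetKwInput{KwInput}{Input}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Sharp Rates for Derivative Free Play in Strongly Monotone Games\\
with Lipschitz Jacobians and Noisy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Fazel, and Ratliff~\cite{DFR} proved that, in a strongly monotone game with Lipschitz Jacobian, derivative free gradient play brings the players' mean action within expected squared distance $\eps$ of the equilibrium in $O(d^2/\eps^2)$ rounds. This paper determines how far that estimate can be improved for small $\eps$. It is tight in $d$ and $\eps$ for their method. Under the same assumptions, players who explore rarely, independently, and with longer steps need only $O(d^2/\eps^{7/4})$ rounds. When costs are noisy and actions must be feasible, we prove a matching lower bound for every algorithm whose guarantee on the mean action has the same form as theirs, namely an error floor plus a term decaying like $1/t$. The new exponent separates games from optimization. With noisy costs, the optimal exponent is $3/2$ for one player and $7/4$ for two or more, both for methods built on independent gradient estimators with bias $O(\sqrt\eps)$ and for arbitrary learning rules under random matching.
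\end{abstract}

\section{Introduction}

A firm that sets a price, or a user who routes traffic through a network, often learns nothing from a round of play except the cost incurred. Such a player can estimate a gradient only by experimenting. The experiments are real actions: they have to be feasible, and they change the costs of everyone else. We ask how much these two facts slow down learning.

For strongly monotone games, Bravo, Leslie, and Mertikopoulos~\cite{BLM} analyzed gradient play with the one-point estimator of \cite{FKM} and obtained the complexity $O(d^2/\eps^3)$. Here $d$ is the dimension and $\eps$ bounds the expected squared distance to the equilibrium. Drusvyatskiy, Fazel, and Ratliff~\cite{DFR} reduced the estimate to $O(d^2/\eps^2)$, assuming in addition that the Jacobian of the game is Lipschitz. The corresponding rate $t^{-1/2}$ is attained by other methods as well \cite{Ba,TK}, and it is commonly regarded as optimal because of Shamir's lower bound for one player \cite{Shamir}.

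Shamir's functions, however, do not have uniformly Lipschitz Hessians, so his bound does not cover the class studied in \cite{DFR}. With a Lipschitz Hessian, noisy optimization has complexity $\eps^{-3/2}$ \cite{PT}, and the sharp order $d^2/\eps^{3/2}$ is now known \cite{ACPT,Zhang}. Higher order smoothness has also been used for saddle point problems \cite{BNG}. These results allow queries outside the constraint set, and they concern an estimate computed on the side. The iterate in \cite{DFR} is tied to behavior: it is the mean of the feasible action being played.

In this paper, we show that for guarantees of the kind proved in \cite{DFR}, and with noisy costs, the right complexity is $d^2/\eps^{7/4}$. The upper bound needs no new assumption and no coordination. The lower bound applies even to centralized algorithms, and its exponent is the same on every product of convex bodies. We then find the exact trade-off between the convergence exponents of the played actions, of their means, and of a side estimate. Finally, we give two settings in which players cannot ignore their mean action, because it is what their opponents respond to. In both, games are strictly harder than optimization.

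Several ingredients are borrowed. Cancelling bias by combining step lengths goes back to Fabian~\cite{Fabian}, and exploring with small probability is a standard device in bandit problems (e.g.\ \cite{BCK}). Our hard games use a hypercube of linear perturbations under one radial cutoff, following Zhang et al.~\cite{Zhang}. The conflict between playing well and estimating well appears in Shamir's regret bound for quadratics \cite{Shamir}. Closest in spirit is the work of Fiegel et al.~\cite{Fiegel}, who show that requiring the played strategies to converge slows down learning in zero-sum matrix games. The new step here is a bound on the information in a feasible action by a \emph{linear} function of that action.

\section{Problem Setup and Algorithm}

There are $n$ players. Player $i$ chooses $x_i\in\X_i\subset\R^m$ and pays $f_i(x_i,x_{-i})$. We write $\X=\X_1\times\dots\times\X_n$ and $d=nm$, let $g_i=\nabla_if_i$ be the gradient of $f_i$ in $x_i$, and set $g=(g_1,\dots,g_n)$. The unit ball and sphere of $\R^m$ are $\mathbb B$ and $\mathbb S$.

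\begin{assumption}[Standing]\label{ass}
{\rm Fix positive constants $r,R,\alpha,\beta,L,F$ with $\beta\ge3\alpha$ and $F\ge 8\alpha R^2$. For each player $i$:
\begin{enumerate}
\item[(a)] $\X_i$ is closed and convex, and $r\mathbb B\subseteq\X_i\subseteq R\mathbb B$.
\item[(b)] $f_i$ is Borel and is $C^1$ in $x_i$, and $g_i$ is $\beta$-Lipschitz on $\X$.
\item[(c)] The Jacobian $\nabla g_i$ is $L$-Lipschitz on $\X$ in the operator norm.
\item[(d)] $\la g(x)-g(x'),x-x'\ra\ge\alpha\|x-x'\|^2$ for all $x,x'\in\X$.
\item[(e)] $|f_i|\le F$ on $\X$.
\end{enumerate}}
\end{assumption}

These are the conditions of \cite{DFR}, except that the players have equal dimensions and $R$ bounds each factor of $\X$. The restrictions on $\beta$ and $F$ leave room for our examples; any game meets them after the constants are enlarged. There is a unique Nash equilibrium $x^\star$ \cite{Rosen}, and (d) gives
\begin{equation}\label{eq:vi}
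\la g(x),x-x^\star\ra\ge\alpha\|x-x^\star\|^2\qquad\forall x\in\X.
\end{equation}

In round $t$ the players take an action $z^t\in\X$, and player $i$ observes $y_i^t=f_i(z^t)+\xi_i^t$. The noise is drawn afresh from a law that may depend on $z^t$, and each $\xi_i^t$ has mean zero and variance at most $\sigma^2$. An \emph{instance} is a game satisfying Assumption~\ref{ass} together with such a noise law. The paper \cite{DFR} takes $\sigma=0$, but its proof uses only the first two moments of the estimator and so allows noise. Lower bounds for all algorithms are a different matter when $\sigma=0$, since exact costs can be differenced (see e.g.\ \cite{HH}); ours assume $\sigma>0$.

An \emph{algorithm} knows $\X$ and the constants. From all past actions, observations, and random draws, it selects an \emph{estimate} $x^t\in\X$ and a distribution on $\X$ from which $z^t$ is drawn. The mean of this distribution is the \emph{mean action} $\bar z^t$. For example, the method of \cite{BLM,DFR} draws $v_i^t$ uniformly from $\mathbb S$ and sets\footnote{In \cite{DFR} the shrinking factor is written $1-\delta$, which corresponds to $r=1$.}
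\begin{equation}\label{eq:dfr}
z_i^t=x_i^t+\delta v_i^t,\qquad x_i^{t+1}=\proj_{(1-\delta/r)\X_i}\Big(x_i^t-\eta_t\frac m\delta\,y_i^tv_i^t\Big).
\end{equation}
Its estimate and its mean action coincide.

\begin{definition}\label{def:eff}
{\rm For $\eps>0$ and a positive integer $T$, a sequence $w^t$ produced by an algorithm has \emph{efficiency} $(\eps,T)$ if on every instance
\[\E\|w^t-x^\star\|^2\le\eps\,(1+T/t)\qquad\forall t\ge1.\]}
\end{definition}

Such a sequence has error at most $2\eps$ from round $T$ on. Theorem~2 of \cite{DFR}, with $\delta^2$ proportional to $\eps$, says that the mean actions of \eqref{eq:dfr} have efficiency $(\eps,T)$ with $T$ of order $d^2/\eps^2$.

Algorithm~\ref{alg} changes the estimator. A player usually plays her estimate, and occasionally makes a long \emph{probe} into her strategy set. We consider two versions. With \emph{independent probes}, each player tosses her own coin. With \emph{disjoint probes}, a shared random draw selects at most one player, each with probability $p_t$. The versions agree when $n=1$. In both, a player uses only her own observations.

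\begin{algorithm}[t]
\caption{Gradient Play with Rare Probes}\label{alg}
\KwInput{Initial point $x^1\in\X$, probabilities $p_t\in(0,1/n]$, lengths $h_t\in(0,2R]$.}
\For{$t=1,2,\dots$}{
Set $\tau=h_t/(4R)$ and $\eta_t=2/(\alpha(t+1))$\;
\For{$i=1,\dots,n$}{
\eIf{player $i$ probes (probability $p_t$)}{
Draw $v\in\mathbb S$ and $j\in\{1,2\}$ uniformly and independently\;
Play $z_i^t=x_i^t+j\tau(rv-x_i^t)$\;
Set $\hat g_i^t=\frac{m\chi_j}{p_t\tau r}\,y_i^t\,v$, where $\chi_1=4$ and $\chi_2=-1$\;}
{Play $z_i^t=x_i^t$ and set $\hat g_i^t=0$\;}
Set $x_i^{t+1}=\proj_{\X_i}(x_i^t-\eta_t\hat g_i^t)$\;}}
\end{algorithm}

\begin{theorem}[Informal]\label{thm:informal}
For small $\eps$, the mean actions of Algorithm~\ref{alg} with independent probes have efficiency $(\eps,T)$ with $T$ of order $d^2/\eps^{7/4}$. If $\sigma>0$, no algorithm improves the exponent $7/4$ on any $\X$, and no algorithm improves the factor $d^2$ on a suitable $\X$.
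\end{theorem}

Here is the reason for the exponent. By (c), a shift of the equilibrium by $\sqrt\eps$ can be hidden in a region of radius about $\eps^{1/4}$. An action at distance $s\le\eps^{1/4}$ reveals about $\eps s^2\le\eps^{5/4}s$ units of information on the shift. At the boundary all displacements point inward and cannot cancel, so an accurate mean action forces $s$ to be about $\sqrt\eps$ on average. Each round therefore yields about $\eps^{7/4}$ units.

Below, $\lesssim$ and $\gtrsim$ hide universal constants. Constants in $O,\Omega,\Theta$, and the threshold in the phrase ``sufficiently small $\eps$'', may depend on $\X$, on $\sigma$, and on the constants in Assumption~\ref{ass}. They never depend on the instance.

\section{Main Result}

Both bounds are expressed through two quantities. For an accuracy $\eps$ on the estimate and an accuracy $\eps'\in[\eps,\infty]$ on the mean action, define
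\[
H:=\sqrt{\frac\alpha L}\,\Big(\frac\eps n\Big)^{1/4},\qquad \Phi:=\min\big\{H^2,\ H\sqrt{n\eps'}\big\}.
\]
The value $\eps'=\infty$ places no requirement on the mean action.

\paragraph{The upper bound.}
A probe is a convex combination of $x_i^t$ and $rv$, so it is feasible, and its length is at most $4\tau R=h_t$. Writing $\E_t$ for expectation given the past, we obtain
\begin{equation}\label{eq:move}
\E_t\|z_i^t-x_i^t\|\le p_th_t,\qquad\|\bar z^t-x^t\|\le\sqrt n\,p_th_t,\qquad\E_t\|z^t-x^t\|^2\le np_th_t^2.
\end{equation}

\begin{lemma}[Bias and second moment]\label{lem:est}
Algorithm~\ref{alg} satisfies $\|\E_t\hat g^t-g(x^t)\|\le B_t$ and $\E_t\|\hat g^t\|^2\le S_t$, where
\[B_t=\sqrt nLh_t^2+\beta np_th_t,\qquad S_t=\frac{136\,(F^2+\sigma^2)\,nm^2R^2}{r^2p_th_t^2}.\]
With disjoint probes, the second term of $B_t$ may be dropped.
\end{lemma}
\begin{proof}
Omit the index $t$. Let $u$ be uniform in $\mathbb B$. For $\phi$ of class $C^1$ on the ball $w+\delta\mathbb B$, the divergence theorem gives $\E[\frac m\delta\phi(w+\delta v)v]=\E\nabla\phi(w+\delta u)$ \cite{FKM}. Fix the opponents' actions $z_{-i}$, and put $G=g_i(\cdot,z_{-i})$ and $\zeta=\tau(ru-x_i)$. Applying the identity with $w=(1-j\tau)x_i$ and $\delta=j\tau r$, we see that the mean of $\hat g_i$ against $z_{-i}$ is
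\[2\,\E G(x_i+\zeta)-\E G(x_i+2\zeta).\]
This is within $Lh^2/4$ of $G(x_i)$, because $\|\zeta\|\le h/2$ and
\[\|G(x_i+2\zeta)-2G(x_i+\zeta)+G(x_i)\|=\Big\|\int_0^1\big[\nabla G(x_i+(1+s)\zeta)-\nabla G(x_i+s\zeta)\big]\zeta\,ds\Big\|\le L\|\zeta\|^2.\]
With disjoint probes, $z_{-i}=x_{-i}$ whenever player $i$ probes, so there is no other bias. With independent probes we average over $z_{-i}$. Taylor's formula, \eqref{eq:move}, and $np\le1$ give
\[\|\E_t\,g_i(x_i,z_{-i})-g_i(x)\|\le\beta\|\bar z-x\|+\tfrac L2\E_t\|z-x\|^2\le\beta\sqrt n\,ph+\tfrac L2h^2.\]
Stacking the $n$ blocks multiplies these bounds by $\sqrt n$. Finally,
\[\E_t\|\hat g_i\|^2\le(F^2+\sigma^2)\cdot p\cdot\frac{17}2\cdot\frac{m^2}{(p\tau r)^2}=\frac Sn.\qedhere\]
\end{proof}

The next lemma is the usual estimate for stochastic gradient play.

\begin{lemma}[Error of the estimates]\label{lem:sgd}
For all $t\ge1$,
\[\E\|x^{t+1}-x^\star\|^2\le\frac1{\alpha^2t(t+1)}\sum_{s=1}^t\big(2sB_s^2+4S_s\big).\]
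\end{lemma}
\begin{proof}
Let $u_t=\E\|x^t-x^\star\|^2$. We use nonexpansiveness of the projection, \eqref{eq:vi}, and the inequality $2B_t\|x^t-x^\star\|\le\alpha\|x^t-x^\star\|^2+B_t^2/\alpha$ to get
\[u_{t+1}\le(1-\alpha\eta_t)u_t+\eta_tB_t^2/\alpha+\eta_t^2S_t.\]
Hence $t(t+1)u_{t+1}\le(t-1)t\,u_t+(2tB_t^2+4S_t)/\alpha^2$, which telescopes.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\sigma\ge0$, let $\eps$ be sufficiently small, and let $\eps'\ge\eps$. Run Algorithm~\ref{alg} with disjoint probes, $h_t=H/2$, and $p_t=\Phi/(2nH^2)$. Then the estimates have efficiency $(\eps,T)$ and the mean actions have efficiency $(\eps',T)$, where
\[T\lesssim\frac{(F^2+\sigma^2)\,d^2R^2}{\alpha^2r^2\,\eps\,\Phi}.\]
The same holds for independent probes with $\Phi$ replaced throughout by $\min\{\Phi,\frac\alpha\beta H\sqrt\eps\}$. In both cases $B_t\le\alpha\sqrt\eps/2$.
\end{theorem}
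\begin{proof}
We have $\sqrt nLh^2=\alpha\sqrt\eps/4$ and $nph=\Phi/(4H)$, so $B_t\le\alpha\sqrt\eps/2$ in both cases. The second moment bound is $S=1088(F^2+\sigma^2)d^2R^2/(r^2\Phi)$. Set $T=\lceil16S/(\alpha^2\eps)\rceil$. For $t\ge2$, Lemma~\ref{lem:sgd} gives
\[\E\|x^t-x^\star\|^2\le\frac\eps4+\frac{4S}{\alpha^2t}\le\frac\eps4\Big(1+\frac Tt\Big).\]
This also holds for $t=1$, since $S\ge n\alpha^2R^2$ for small $\eps$. By \eqref{eq:move}, $\|\bar z^t-x^t\|^2\le\Phi^2/(16nH^2)\le\eps'/16$, and the claim on the mean actions follows.
\end{proof}

\paragraph{The lower bound.}
We first isolate the property of the strategy sets that the argument needs.

\begin{definition}\label{def:corner}
{\rm A convex set $K\subset\R^m$ has a \emph{$(k,\theta)$-corner} if there are a point $q\in K$, a unit vector $\ell$, orthonormal vectors $e_1,\dots,e_k$, and a vector $o$ orthogonal to every $e_j$, such that:
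\begin{enumerate}
\item[(i)] every $z\in K$ satisfies $\la\ell,z-q\ra\ge0$ and $\sum_j\la e_j,z-q\ra^2\le\theta^2\|z-q\|\,\la\ell,z-q\ra$;
\item[(ii)] for all small $\rho>0$ and all $\omega\in\{0,1\}^k$, the point $x=q+\rho o+\frac\rho{\sqrt k}\sum_j\omega_je_j$ lies in $K$ and satisfies $\la\ell,x-q\ra\le\rho$.
\end{enumerate}}
\end{definition}

\begin{lemma}[Existence of corners]\label{lem:corner}
Every set satisfying Assumption~\ref{ass}(a) has a $(1,1)$-corner. If $m\ge3$ and $R\ge12r$, there is such a set $W$ with an $(m-2,\,8r/R)$-corner.
\end{lemma}
\begin{proof}
For the first claim, let $q$ be a boundary point closest to the origin. The set contains $\|q\|\mathbb B$, so it is supported at $q$ by the tangent hyperplane of this ball. Take $\ell=e_1=-q/\|q\|$ and $o=0$.

For the second, put $\gamma=4r/R\le1/3$ and consider the wedge
\[\big\{(s,u,y)\in[0,R]\times[0,R]\times\R^{m-2}:\ \|y\|\le\gamma s+\gamma^2u\big\}.\]
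It contains the ball of radius $r$ around $(R/2,R/2,0)$, because $\gamma(R/2-r)\ge r$. It lies in the ball of radius $R$ around that point, because $R^2/2+(8r)^2\le R^2$. Let $W$ be the translate that moves this point to the origin.

Corners are preserved by translation, so we check the wedge itself. Take $q=0$ and $\ell=(1,\gamma^2,0)/\sqrt{1+\gamma^4}$, let $o=(0,\gamma^{-2},0)$, and let the $e_j$ be the coordinate vectors of the $y$ block. Property (ii) holds for $\rho\le\gamma^2R$. For (i), any $z=(s,u,y)$ in the wedge satisfies
\[\|y\|^2\le2\gamma^2s^2+2\gamma^4u^2\le2\gamma^2\|z\|(s+\gamma^2u)\le4\gamma^2\|z\|\la\ell,z\ra.\qedhere\]
\end{proof}

Suppose now that each $\X_i$ has a $(k,\theta)$-corner, with data $q_i,\ell_i,e_{ij},o_i$, and let $q=(q_1,\dots,q_n)$. Fix a smooth $\psi_0\colon\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$, and put $\psi(\zeta)=\psi_0(\|\zeta\|^2)$ on $\R^d$. For $\|u\|\le1$, the chain rule shows that the second and third derivatives of $\zeta\mapsto\la u,\zeta\ra\psi(\zeta)$ have operator norm at most a universal constant $C_1$. Given $\eps$, set
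\[\rho=4\sqrt{\eps/n},\qquad h=\sqrt{2C_1\alpha\rho/L}=\sqrt{8C_1}\,H.\]
For $\omega\in\{0,1\}^{n\times k}$, let $\Delta_i^\omega=\frac\rho{\sqrt k}\sum_j\omega_{ij}e_{ij}$ and define
\begin{equation}\label{eq:hard}
f_i^\omega(z)=\alpha\|z_i-q_i-\rho o_i\|^2-2\alpha\,\la\Delta_i^\omega,z_i-q_i\ra\,\psi\Big(\frac{z-q}h\Big).
\end{equation}

\begin{lemma}[The hard games]\label{lem:hard}
For sufficiently small $\eps$, each game $f^\omega$ satisfies Assumption~\ref{ass} and $\|\nabla g-2\alpha I\|_{\rm op}\le\alpha/2$. Its equilibrium is $x_i^\omega=q_i+\rho o_i+\Delta_i^\omega$.
\end{lemma}
\begin{proof}
Since $\|\Delta_i^\omega\|\le\rho$, the last term of \eqref{eq:hard} has second derivative at most $2C_1\alpha\rho/h$ and third derivative at most $2C_1\alpha\rho/h^2=L$. The latter bound is (c). As $\eps\to0$ we have $\rho/h\to0$, so eventually $\|\nabla g-2\alpha I\|_{\rm op}\le2C_1\sqrt n\,\alpha\rho/h\le\alpha/2$. This gives (b) and (d). For small $\eps$ we also have $|f_i^\omega|\le\alpha(2R+\rho\|o_i\|)^2+2\alpha\rho h\le F$. The point $x^\omega$ is feasible by Definition~\ref{def:corner}(ii), and eventually $\|x^\omega-q\|<h/2$. The cutoff then equals one near $x^\omega$, so $g(x^\omega)=0$.
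\end{proof}

The following lemma is the core of the paper. Its hypothesis on $\mu_1$ is weak: it constrains only the expectation of the time-averaged action.

\begin{lemma}[Information in feasible play]\label{lem:info}
Let $\sigma>0$ and let $\eps$ be sufficiently small. Suppose that an algorithm plays $T$ rounds and returns $\hat x$. Suppose also that on each game $f^\omega$, with independent $N(0,\sigma^2)$ noise,
\[\E\|\hat x-x^\omega\|^2\le\eps,\qquad\Big\|\frac1T\sum_{t=1}^T\E z^t-x^\omega\Big\|\le\mu_1,\qquad\frac1T\sum_{t=1}^T\E\|z^t-x^\omega\|^2\le\mu_2,\]
where $\mu_1,\mu_2\in[0,\infty]$. Then
\[T\cdot\min\big\{\theta^2H^2,\ \ \theta^2H\sqrt n\,(\mu_1+\sqrt\eps),\ \ \mu_2+\eps\big\}\gtrsim\frac{\sigma^2n^2k^2}{\alpha^2\eps}.\]
\end{lemma}
\begin{proof}
We begin with Assouad's argument \cite{Tsybakov}. Let $P_\omega$ be the law of the whole run on $f^\omega$, and let $\omega^{ij}$ be $\omega$ with bit $(i,j)$ flipped. The flip changes only the cost of player $i$. The chain rule for relative entropy gives
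\[{\rm KL}(P_\omega\|P_{\omega^{ij}})=\frac{2\alpha^2\rho^2}{\sigma^2k}\sum_{t=1}^T\E_\omega\Big[\la e_{ij},z_i^t-q_i\ra^2\,\psi\Big(\frac{z^t-q}h\Big)^2\Big].\]
Let $\overline K$ be the average of these divergences over $\omega$, $i$, and $j$. Then $\overline K\le\frac{2\alpha^2\rho^2}{\sigma^2nk^2}\,TQ$, where
\[Q:=\max_\omega\frac1T\sum_{t=1}^T\E_\omega\,\mathcal I(z^t),\qquad\mathcal I(z):=\mathbf 1\{\|z-q\|\le h\}\sum_{i,j}\la e_{ij},z_i-q_i\ra^2.\]
Guess that $\omega_{ij}=1$ when $\la e_{ij},\hat x_i-q_i\ra>\rho/(2\sqrt k)$, and that $\omega_{ij}=0$ otherwise. Each wrong guess contributes at least $\rho^2/(4k)$ to $\|\hat x-x^\omega\|^2$. For uniform $\omega$, the inequalities of Pinsker and Jensen show that the expected number of wrong guesses is at least $\frac{nk}2\big(1-(\overline K/2)^{1/2}\big)$. Since $n\rho^2=16\eps$, we get $\eps\ge2\eps\big(1-(\overline K/2)^{1/2}\big)$. Thus $\overline K\ge1/2$, and therefore
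\begin{equation}\label{eq:TQ}
TQ\ge\frac{\sigma^2n^2k^2}{64\,\alpha^2\eps}.
\end{equation}

It remains to bound $Q$ in three ways. First, Definition~\ref{def:corner}(i) and Cauchy--Schwarz give $\mathcal I\le\theta^2h^2$ on $\X$.

Second, the same property gives
\[\mathcal I(z)\le\theta^2h\sum_i\la\ell_i,z_i-q_i\ra\qquad\forall z\in\X.\]
This holds also when $\|z-q\|>h$, because feasibility makes the right side nonnegative. The right side is affine in $z$, so it commutes with expectations and time averages. Definition~\ref{def:corner}(ii) now yields
\[Q\le\theta^2h\,(n\rho+\sqrt n\,\mu_1)=\theta^2h\sqrt n\,(4\sqrt\eps+\mu_1).\]

Third, since $o_i$ is orthogonal to every $e_{ij}$, we have $\mathcal I(z)\le2\|z-x^\omega\|^2+2n\rho^2$. Hence $Q\le2\mu_2+32\eps$. Inserting the three bounds in \eqref{eq:TQ} proves the lemma.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\sigma>0$, and let each $\X_i$ have a $(k,\theta)$-corner. Let $\eps$ be sufficiently small and let $\eps'\ge\eps$. If the estimates of an algorithm have efficiency $(\eps,T)$ and its mean actions have efficiency $(\eps',T)$, then
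\[T\gtrsim\frac{\sigma^2n^2k^2}{\alpha^2\theta^2\,\eps\,\Phi}.\]
\end{theorem}
\begin{proof}
The estimate $\hat x=x^{T+1}$ has mean squared error at most $2\eps$. Since $\E z^t=\E\bar z^t$,
\begin{equation}\label{eq:avg}
\Big\|\frac1T\sum_{t=1}^T\E z^t-x^\star\Big\|\le\frac1T\sum_{t=1}^T\sqrt{\eps'(1+T/t)}\le\frac1T\sum_{t=1}^T\sqrt{2\eps'T/t}\le3\sqrt{\eps'}.
\end{equation}
Apply Lemma~\ref{lem:info} with accuracy $2\eps$, $\mu_1=3\sqrt{\eps'}$, and $\mu_2=\infty$.
\end{proof}

\paragraph{Main Result.}
Combining the two theorems makes Theorem~\ref{thm:informal} precise.

\begin{corollary}[Main Result]\label{cor:main}
Let $\sigma>0$, and let $T^\star(\eps)$ be the least $T$ for which some algorithm has mean actions of efficiency $(\eps,T)$. On every $\X$, we have $T^\star(\eps)=\Theta(\eps^{-7/4})$ as $\eps\to0$. If $m\ge3$, $R\ge12r$, and $\X=W^n$, then for sufficiently small $\eps$,
\[\sigma^2\,\Lambda\,\frac{d^2}{\eps^{7/4}}\ \lesssim\ T^\star(\eps)\ \lesssim\ (F^2+\sigma^2)\,\Lambda\,\frac{d^2}{\eps^{7/4}},\qquad\text{where }\ \Lambda=\frac{\sqrt L\,R^2}{\alpha^{5/2}\,r^2\,n^{1/4}}.\]
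The upper bound holds on every $\X$ and also for $\sigma=0$. Independent probes attain it up to the factor $\beta\sqrt n/\alpha$.
\end{corollary}
\begin{proof}
Take $\eps'=\eps$. For small $\eps$ we have $\Phi=H\sqrt{n\eps}=\sqrt{\alpha/L}\,n^{1/4}\eps^{3/4}$, and Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, use the mean action as the estimate and apply Theorem~\ref{thm:lower} to the corners of Lemma~\ref{lem:corner}, noting that $m-2\ge m/3$.
\end{proof}

When $\sigma$ is comparable to $F$, the two sides agree in every parameter. Some control of the early rounds, as in Definition~\ref{def:eff}, is necessary for the lower bound. Taking $\eps'=\infty$ shows that an estimate alone costs $\Theta(\eps^{-3/2})$ rounds, and coordinated players could explore that long and then commit to it.

The target accuracy need not be fixed in advance. For $0<a\le b\le c$, call $(a,b,c)$ \emph{attainable} if a single algorithm satisfies, uniformly over instances,
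\[\E\|z^t-x^\star\|^2=O(t^{-a}),\qquad\E\|\bar z^t-x^\star\|^2=O(t^{-b}),\qquad\E\|x^t-x^\star\|^2=O(t^{-c}).\]
The ordering loses nothing: the mean action is at least as accurate as the action, and it can serve as the estimate.

\begin{corollary}[All attainable exponents]\label{cor:region}
Let $\sigma>0$. On every $\X$, a triple $0<a\le b\le c$ is attainable if and only if
\[c\le\tfrac23,\qquad 2b+5c\le4,\qquad a+c\le1.\]
If also $c\le4/7$, it is attained with independent probes.
\end{corollary}
\begin{proof}
Suppose the triple is attainable. Apply Lemma~\ref{lem:info} with $\hat x=x^{T+1}$ and $\eps$ a suitable multiple of $T^{-c}$, so that $H=\Theta(T^{-c/4})$, and let $T\to\infty$. The first term of the minimum forces $1-c/2\ge c$. In particular $a,b<1$, so we may take $\mu_1=O(T^{-b/2})$ and $\mu_2=O(T^{-a})$. The other two terms then force $1-c/4-b/2\ge c$ and $1-a\ge c$.

Conversely, run Algorithm~\ref{alg} with $h_t=Rt^{-c/4}$ and $p_t=t^{-(1-3c/2)}/n$. Then $S_t=O(t^{1-c})$ and $(p_th_t)^2=O(t^{-(2-5c/2)})$. We have $B_t^2=O(t^{-c})$ for disjoint probes, and for independent probes when $c\le4/7$. Lemma~\ref{lem:sgd} gives the exponent $c$ for the estimates. By \eqref{eq:move}, the mean actions have exponent at least $\min\{c,2-5c/2\}\ge b$, and the actions at least $\min\{c,1-c\}\ge a$.
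\end{proof}

Thus the best rate for the mean action is $t^{-4/7}$, and reaching it slows the played actions to $t^{-3/7}$. Keeping the played actions at their best rate $t^{-1/2}$ rules out any better exponent for an estimate. In this sense, the pair of exponents in \cite[Corollary~2]{DFR} is one endpoint of the optimal trade-off.

\section{Consequences for Gradient Play}

A lone optimizer who wants only an estimate may ignore her mean action. We now give two settings in which players in a game may not. We then return to the method \eqref{eq:dfr}.

\paragraph{Independent estimators.}
The analysis in \cite{DFR} rests on an estimator whose mean is uniformly close to $g$. Say that an algorithm \emph{uses independent estimators with bias $B$} if, after every history, the players independently draw pairs $(z_i^t,w_i^t)\in\X_i\times\R^m$, with $w_i^t$ integrable, whose laws satisfy
\[\Big\|\big(\E_t[f_i(z^t)\,w_i^t]\big)_{i=1}^n-g(x^t)\Big\|\le B\qquad\text{for every game satisfying Assumption~\ref{ass}}.\]
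The laws may change from round to round, and the update of $x^t$ is arbitrary. By \cite[Lemma~2]{DFR}, the method \eqref{eq:dfr} is of this type with $B=\beta\delta n$. Lower bounds for abstract biased gradient oracles in optimization appear in \cite{Hu}.

\begin{corollary}[Limit of independent estimators]\label{cor:indep}
Let $\sigma>0$ and fix $K\ge1$. Consider algorithms that use independent estimators with bias $K\alpha\sqrt\eps$. As $\eps\to0$, the least $T$ for which their estimates can have efficiency $(\eps,T)$ is $\Theta(\eps^{-3/2})$ if $n=1$ and $\Theta(\eps^{-7/4})$ if $n\ge2$. The constants may depend on $K$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} with $\eps'=\infty$ gives both upper bounds: use its first part for $n=1$ and its second for $n\ge2$. Theorem~\ref{thm:lower} gives the lower bound for $n=1$.

Let $n\ge2$, and let $\eps$ be so small that $B:=K\alpha\sqrt\eps\le\alpha R/4$. Fix a history, players $i\ne j$, and unit vectors $e,e'\in\R^m$. Put $M=\E_t[\la e,z_i^t\ra w_i^t]$. Start from the game in which each player $l$ pays $\alpha\|z_l\|^2$, and add to the cost of player $i$ either
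\[\alpha R\la e,z_i\ra\qquad\text{or}\qquad\alpha\la e,z_i\ra\la e',z_j-x_j^t\ra.\]
All three games satisfy Assumption~\ref{ass}. The first change moves $g_i(x^t)$ by $\alpha Re$ and the mean of the estimator by $\alpha RM$. Hence $\alpha R\|M-e\|\le2B$, and $\|M\|\ge1/2$. The second change leaves $g_i(x^t)$ fixed. By independence, it moves the mean of the estimator by $\alpha\la e',\bar z_j^t-x_j^t\ra M$, which must have norm at most $2B$. Since $e'$ is arbitrary, $\|\bar z_j^t-x_j^t\|\le4K\sqrt\eps$ for every $j$. The mean actions therefore have efficiency $((2+32nK^2)\eps,T)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\paragraph{Random matching.}
The restrictions on the estimator and on the early rounds can both be dropped when players cannot time their experiments against each other. We use the steady state model of Fudenberg and Levine~\cite{FL}. Each role $i$ is filled by a large population of agents who live for $T$ rounds, with all ages equally represented, and opponents are redrawn in every round.

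Formally, a \emph{rule} for role $i$ chooses actions in $\X_i$ from the agent's own observations and random draws. After $T$ rounds it returns an estimate $\hat x_i$. Given distributions $\nu_j$ on $\X_j$, the agent faces independent draws from $\bigotimes_{j\ne i}\nu_j$. The tuple $(\nu_1,\dots,\nu_n)$ is a \emph{steady state} if each $\nu_i$ equals the average of the laws of that agent's $T$ actions. The rules are \emph{$\eps$-accurate} if $\sum_i\E\|\hat x_i-x_i^\star\|^2\le\eps$ in every steady state of every instance.\footnote{In the instances used for the lower bound, a steady state exists for any rules. For the rules used in the upper bound, one exists whenever the costs are continuous and the noise law does not depend on the action: the defining map is then weakly continuous, and the Schauder--Tychonoff theorem applies.}

\begin{theorem}[Games versus optimization]\label{thm:match}
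Let $\sigma\ge\alpha R^2$. As $\eps\to0$, the least lifetime $T$ that admits $\eps$-accurate rules is $\Theta(\eps^{-3/2})$ if $n=1$ and $\Theta(\eps^{-7/4})$ if $n\ge2$.
\end{theorem}
\begin{proof}
For $n=1$, use Theorem~\ref{thm:upper} with $\eps'=\infty$ and Lemma~\ref{lem:info} with $\mu_1=\mu_2=\infty$. Now let $n\ge2$.

\emph{Lower bound.} Fix $\eps$-accurate rules. Give role $1$ a one-player cost $f^\omega$ from \eqref{eq:hard}, built on $\X_1$, with $N(0,\sigma^2)$ noise. Its observations do not depend on the opponents, so $\nu_1$ is determined by $\omega$. Write
\[\int z\,d\nu_1(z)-x_1^\omega=\mu e',\qquad\text{with }\mu\ge0\text{ and }\|e'\|=1.\]
Give each role $i\ge3$ the exact cost $\alpha\|z_i\|^2$. Fix a unit vector $e$, and consider two costs for role $2$:
\[f_2(z)=\alpha\|z_2\|^2-\tfrac\alpha2\la e,z_2\ra\la e',z_1-x_1^\omega\ra,\qquad\tilde f_2(z)=\alpha\|z_2\|^2-\tfrac\alpha2\mu\la e,z_2\ra.\]
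The first is observed exactly. The second is observed with the noise $-\frac\alpha2\la e,z_2\ra(\la e',Z-x_1^\omega\ra-\mu)$, where $Z\sim\nu_1$ is drawn afresh. This noise has mean zero and variance at most $\alpha^2R^4\le\sigma^2$. By Lemma~\ref{lem:hard}, both games have $\|\nabla g-2\alpha I\|_{\rm op}\le\alpha$ and satisfy Assumption~\ref{ass}. Each has a unique steady state, since $\nu_1$ determines $\nu_2$ and the other roles are decoupled.

The observations of role $2$ have the same law in the two instances, and hence so does $\hat x_2$. Its equilibrium action is $0$ in the first instance. In the second it is $\proj_{\X_2}(\mu e/4)$, which has norm at least $\min\{\mu/4,r\}$. The triangle inequality in $L^2$ gives $\min\{\mu/4,r\}\le2\sqrt\eps$, so $\mu\le8\sqrt\eps$ for small $\eps$. This holds for every $\omega$. Lemma~\ref{lem:info}, applied to role $1$ alone with $\mu_1=8\sqrt\eps$, gives $T=\Omega(\eps^{-7/4})$.

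\emph{Upper bound.} In a steady state, an agent in role $i$ faces the one-player cost $\phi_i=\E f_i(\cdot,Z_{-i})$, where $Z\sim\bigotimes_j\nu_j$. This cost satisfies Assumption~\ref{ass}, and the noise has variance at most $F^2+\sigma^2$. Let $b_i$ be its minimizer on $\X_i$. Each agent runs the one-player algorithm of Theorem~\ref{thm:upper} with both accuracies equal to $\eps_0$ and lifetime $T=O(\eps_0^{-7/4})$, and returns $x_i^{T+1}$. Then $\E\|\hat x_i-b_i\|^2\le2\eps_0$. Moreover $ph\le\sqrt{\eps_0}$, so \eqref{eq:move} and the sum in \eqref{eq:avg} give $\int\|z-b_i\|\,d\nu_i(z)\le4\sqrt{\eps_0}$. It follows that $\|g_i(b)-\nabla\phi_i(b_i)\|\le4\beta n\sqrt{\eps_0}$. By \eqref{eq:vi} and the optimality of each $b_i$,
\[\alpha\|b-x^\star\|^2\le\sum_i\la g_i(b)-\nabla\phi_i(b_i),\,b_i-x_i^\star\ra\le4\beta n^{3/2}\sqrt{\eps_0}\,\|b-x^\star\|.\]
The total error is thus at most $(4n+32\beta^2n^3/\alpha^2)\eps_0$. Choose $\eps_0$ to make this equal to $\eps$.
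\end{proof}

\paragraph{The original method.}
Finally, we show that changing the estimator was necessary. This result uses exact costs, as in \cite{DFR}, and concerns only the last iterate.

\begin{proposition}[Tightness for spherical exploration]\label{prop:tight}
Let $\sigma=0$, and suppose that each $\X_i$ contains a point of norm $R$. Run \eqref{eq:dfr} with any fixed $\delta\in(0,r)$, any deterministic $x^1\in(1-\delta/r)\X$, and any deterministic step-sizes $\eta_t\ge0$. If $\eps$ is sufficiently small and $\E\|x^{T+1}-x^\star\|^2\le\eps$ on every game satisfying Assumption~\ref{ass}, then
\[T\gtrsim\frac{F^2R^2}{\alpha^2r^2}\cdot\frac{d^2}{\eps^2}.\]
\end{proposition}
\begin{proof}
First take $f_i=\alpha\|z_i-q_i\|^2$ with $q_i\in\X_i$ of norm $R$. Every iterate satisfies $\|x_i^t-q_i\|\ge\delta R/r$. Hence $\delta^2\le\eps r^2/(nR^2)$, and in particular $\delta\le r/4$ for small $\eps$.

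Next choose $q_i$ with $\|q_i\|=r/4$ and $\|x_i^1-q_i\|\ge r/4$. Take $f_i=F/2+\alpha\|z_i-q_i\|^2$, which has values in $[F/2,F]$. Fix a player whose final error is at most $\eps/n$, and put $e_t=\frac4r(x_i^t-q_i)$. Before projection, round $t$ adds to $e_t$ a negative multiple $\zeta$ of $v_i^t$, with
\[\gamma\le\|\zeta\|\le2\gamma,\qquad\E_t\zeta=-\lambda\gamma e_t,\qquad\text{where }\gamma=\frac{2\eta_tmF}{r\delta}\ \text{ and }\ \lambda=\frac{\alpha r\delta}{mF}\le\frac1{32}.\]
Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[0,\frac14]$ and constant on $[1,\infty)$. Set $\Psi(e)=\varphi(\|e\|^2)$. This function is $2$-Lipschitz, has a universally bounded Hessian, and satisfies
\[\min\{\|e\|^2,\tfrac14\}\le\Psi(e)\le\min\{\|e\|^2,1\},\qquad\la\nabla\Psi(e),e\ra\le8\Psi(e).\]
The projection does not change $\Psi$, because the shrunken set contains the region $\|e\|\le1$. Let $u_t=\E\Psi(e_t)$.

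There is a universal $c_0\in(0,1]$ such that, whenever $\gamma\le1/8$,
\begin{equation}\label{eq:rem}
\Psi(e+\zeta)\ge\Psi(e)+\la\nabla\Psi(e),\zeta\ra+\gamma^2\Big(1-\frac{\Psi(e)}{2c_0}\Big).
\end{equation}
Indeed, if $\|e\|\le1/4$ the Taylor remainder equals $\|\zeta\|^2$. Otherwise $\Psi(e)\ge1/16$, and the remainder is at least $-C\gamma^2$ for a universal $C$. There are three cases.
\begin{itemize}
\item Suppose $\gamma\ge c_0/8$. The directions $v$ and $-v$ lead to points at least $2\gamma$ apart, so one of them has norm at least $\gamma$. Hence $u_{t+1}\ge c_1:=c_0^2/128$.
\item Suppose $\gamma<c_0/8$ and $u_t\ge c_0$. Then $u_{t+1}\ge u_t-4\gamma\ge c_1$.
\item Otherwise, \eqref{eq:rem} gives $u_{t+1}\ge u_t-8\lambda\gamma u_t+\gamma^2/2\ge u_t-32\lambda^2u_t^2$.
\end{itemize}
In all cases $1/u_{t+1}\le\max\{1/c_1,\ 1/u_t+64\lambda^2\}$. Since $u_1\ge1/4$ and $u_{T+1}\le16\eps/(nr^2)$, we obtain
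\[\frac{nr^2}{16\eps}\le\frac1{c_1}+64\lambda^2T.\]
For small $\eps$ this yields $T\gtrsim nm^2F^2/(\alpha^2\delta^2\eps)$. The bound on $\delta$ finishes the proof.
\end{proof}

\section{Discussion and Future Directions}

In \cite{DFR}, the Lipschitz Jacobian serves to keep the smoothed game monotone. Our results show that it also permits a faster rate, and that with noisy costs the boundary of the strategy set limits the gain for the mean action to a factor $\eps^{-1/4}$.

Several questions remain open. Our bound for independent probes exceeds the optimum by the factor $\beta\sqrt n/\alpha$, and we do not know the sharp dependence on $\beta$ and $n$ in Corollary~\ref{cor:indep} or Theorem~\ref{thm:match}. The lower bound in Theorem~\ref{thm:match} uses noise whose law depends on the action. If the noise were known to be Gaussian, an agent might detect her opponents' experiments and correct for them. Lastly, the factor $d^2R^2/r^2$ in Corollary~\ref{cor:main} is attained on a wedge, whereas our lower bound for a general set carries no factor of $m$. It would be interesting to identify the geometric quantity that governs the coefficient of $\eps^{-7/4}$ on a given strategy set.

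\end{document}
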